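# Non-negative approximation kernels with exponentially fewer coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many coefficients a non-negative polynomial kernel on the hypercube $[-1,1]^n$ needs in order to reach a given resolution. Product kernels, the semidefinite programming kernels of Kirschner and de Klerk, and Yudin's kernels all obey one asymptotic lower bound, which comes from the Faber–Krahn inequality and is attained by a spherical index set. We construct kernels that beat this bound in every dimension $n\ge2$. The number of coefficients drops by a factor exponential in $n$. The index sets come from slightly corrugated convex bodies. In particular, the Faber–Krahn inequality fails for Bohman's minimum variance problem.

## 1 Introduction

Convolution with a non-negative polynomial kernel is a standard way to approximate a continuous function without creating oscillations. On $\mathbf K=[-1,1]^n$ one uses kernels

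$$K(\mathbf x,\mathbf y)=\sum_{\alpha\in\mathcal A}2^{H(\alpha)}g_\alpha T_\alpha(\mathbf x)T_\alpha(\mathbf y),\qquad g_0=1,\qquad K\ge0\ \text{ on }\mathbf K\times\mathbf K. \tag{1}$$

Here $\mathcal A\subset\mathbb N^n$ is finite, $T_\alpha$ is a product of Chebyshev polynomials, and $H(\alpha)$ counts the non-zero entries of $\alpha$. The *resolution* $\sigma$ of $K$ is given by

$$\sigma^2=\iint|\mathbf x-\mathbf y|^2K(\mathbf x,\mathbf y)=\sum_{i=1}^n(1-g_{e_i}),$$

where both integrals are taken against the product Chebyshev probability measure. The uniform approximation error is at most a constant times the modulus of continuity at $\sigma$ [9, Proposition 1].

Kirschner and de Klerk [9] minimize $\sigma$ for a given total degree by semidefinite programming (SDP). The advantage they seek over product kernels is a smaller number of coefficients for the same accuracy. We take this as the objective, leave $\mathcal A$ free, and study

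$$s_n(N):=\inf\{\sigma^2: K\text{ is of the form (1) with }|\mathcal A|\le N\}.$$

### Outline and contributions

Section 2 reduces the asymptotics of $s_n(N)$ to a shape optimization problem. The natural candidate for its solution is the ball, and our contribution is to show that the ball is not optimal. Section 3 contains the univariate inequality behind the improvement. We use it in Section 4 to beat the ball in each dimension $n\ge2$, and in Section 5 to obtain a gain that persists as $n\to\infty$. Section 6 compares the result with known kernels.

### 1.1 Prior and related work

Bohman [3] found the least variance of a probability density on the line whose Fourier transform is supported in a given interval. Yudin [12] built multivariate kernels by squaring the Fourier transform of a first Dirichlet eigenfunction. For a symmetric convex body $D$ this gives a density with spectrum in $D$ and second moment $4\lambda_1(D)$, where $\lambda_1$ is the first Dirichlet eigenvalue.

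Two facts single out the ball. By the Faber–Krahn inequality it is the best body of given volume for Yudin's construction. On the ball, moreover, that construction is optimal among all densities, by Ehm, Gneiting and Richards [4]; see also [5]. Spherical index sets were also advocated by Trefethen [11], for analytic functions.

The univariate problem with a free index set is Problem 5 of Kolountzakis and Révész [10]. Squared kernels on the hypercube were recently applied to Lasserre's hierarchies in [6]. The result closest in spirit to ours is Gorbachev's theorem, reported in [2], that the convolution square is not extremal in Turán's problem for the regular octagon. It concerns a different functional on one fixed body. We are not aware of an earlier construction that beats the ball in Bohman's problem.

### 1.2 Notation

We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $|S|$ for the measure of $S\subset\mathbb R^n$. The volume of the unit ball is $\kappa_n$, and $j_n$ is the first positive zero of the Bessel function $J_{n/2-1}$. Norms on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to normalized measure.

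A function, measure or set is *symmetric* if it is invariant under all sign changes of coordinates. A *density* is a symmetric probability density $f$ on $\mathbb R^n$ with
$$V(f):=\int|x|^2f(x)\,dx<\infty.$$
We fix a radial Schwartz density $\psi$ with $\hat\psi$ supported in the unit ball.

### 1.3 Main result

Yudin's kernels on the ball satisfy $N^{2/n}\sigma^2\to b_n$, where

$$b_n:=\tfrac12\,j_n^2\,\kappa_n^{2/n},\qquad b_n\sim\frac{\pi e\,n}{4}\quad(n\to\infty).$$

**Theorem 1.** *The limit $c_n=\lim_{N\to\infty}N^{2/n}s_n(N)$ exists. There is an absolute constant $\varepsilon_0>0$ such that*

$$\frac{\pi e\,n}{16}\le c_n\le(1-\varepsilon_0)\,b_n\qquad\text{for all }n\ge2 .$$

*More precisely, for each $n\ge2$ there are a smooth symmetric convex body $D$ and a density $f$, with $\hat f$ supported in $D$, such that*

$$V(f)\le(1-\varepsilon_0)\,4j_n^2\,(\kappa_n/|D|)^{2/n}\le(1-\varepsilon_0)\,4\lambda_1(D). \tag{2}$$

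*The upper bound on $c_n$ is realized on the index sets $\mathbb N^n\cap RD$, $R\to\infty$.*

A small resolution $\sigma$ therefore requires about $(c_n/\sigma^2)^{n/2}$ coefficients. This is at most $(1-\varepsilon_0)^{n/2}$ times the number needed with a spherical index set. The lower bound shows that no index set saves more than a factor $(2+o(1))^n$. The proof is completed at the end of Section 5.

## 2 The kernel problem with a free index set

Put $p(\phi)=K(\cos\phi,\mathbf 1)=\sum_{k\in\mathbb Z^n}g_{(|k_1|,\dots,|k_n|)}e^{ik\cdot\phi}$. The value $K(\cos\phi,\cos\phi')$ is the average of $p(\phi_1\pm\phi_1',\dots,\phi_n\pm\phi_n')$ over all signs. So $K\ge0$ if and only if $p\ge0$. Also, $\sigma^2$ is the mean of $p(\phi)\sum_i(1-\cos\phi_i)$.

**Proposition 1.** *The limit $c_n$ exists, and*
$$8c_n=\inf_fV(f)\,|\{\hat f\ne0\}|^{2/n}\ge\frac{\pi e\,n}{2},$$
*where the infimum is over all densities.*

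*Proof.* *From kernels to densities.* Take kernels with $R^2\sigma^2$ bounded, where $R=N^{1/n}\to\infty$. Let $\phi\in[-\pi,\pi]^n$ be distributed according to $p$. The laws of $R\phi$ have bounded second moments, so a subsequence converges weakly to a symmetric law $\mu$ with
$$\int|x|^2d\mu\le\liminf2R^2\sigma^2.$$
The characteristic functions converge locally uniformly. If $C\subset\{\hat\mu\ne0\}$ is a finite union of closed cubes, then eventually every $k\in\mathbb Z^n\cap RC$ is a frequency of $p$. As $p$ has at most $2^nN$ frequencies, $|\{\hat\mu\ne0\}|\le2^n$. In particular $\mu$ has a density, and the infimum is at most $8\liminf N^{2/n}s_n(N)$.

*From densities to kernels.* Let $S=\{\hat f\ne0\}$ have finite measure. Convolving $f$ with a narrow dilate of $\psi$, we may assume that $S$ is bounded. For $t_1,\dots,t_n>0$ the numbers $g_\alpha=\hat f(t_1\alpha_1,\dots,t_n\alpha_n)$ are Fourier coefficients of a probability measure on $\mathbb T^n$. They define a kernel with $\sigma^2\le\frac12V(f)\max_it_i^2$.

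Choose the $t_i$ independently and uniformly in $[t,(1+\epsilon)t]$, and let $t\to0$. At a point $y\ge\sqrt t$, the probability densities of $t_i,2t_i,3t_i,\dots$ sum to
$$\frac1{\epsilon t}\sum_{y/((1+\epsilon)t)\le m\le y/t}\frac1m\le\frac{1+o(1)}t .$$
Only $O(t^{1/2-n})$ indices with $g_\alpha\neq0$ have some $t_i\alpha_i<\sqrt t$. Hence some choice gives at most $(1+o(1))2^{-n}|S|t^{-n}$ non-zero coefficients. Letting $\epsilon\to0$ proves the formula for $c_n$. If $S$ lies in a symmetric convex body $D$, the choice $t_i=1/R$ gives the index set $\mathbb N^n\cap RD$, of size $\sim2^{-n}|D|R^n$.

*The lower bound.* Let $\operatorname{Ent}(F)=-\int F\log F$ and $Z=\int f^2$. Two applications of Jensen's inequality give
$$\operatorname{Ent}(f^2/Z)\le-\log Z\le\operatorname{Ent}(f).$$
Beckner's entropic uncertainty principle [1] states that
$$\operatorname{Ent}(f^2/Z)+\operatorname{Ent}\big(|\hat f|^2/((2\pi)^nZ)\big)\ge n\log(\pi e).$$
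The second term is at most $\log|S|$, and $\operatorname{Ent}(f)\le\frac n2\log(2\pi eV(f)/n)$. Hence $V(f)|S|^{2/n}\ge\pi en/2$. ∎

## 3 A dispersion inequality

The tail of a band-limited density contains a wave coming from the boundary of its spectrum. Non-negativity forces the density to carry mass equal to the modulus of this wave. A corrugated boundary makes the modulus uneven, which lowers its $L^1$ norm relative to its $L^2$ norm. We now quantify this effect.

Fix $0<\delta<1$. For $0<a<1$, $u\in\mathbb T$ and $\operatorname{Re}z\ge0$, put

$$h(u)=\delta(1+\cos u),\qquad\eta(z)=\frac{z^5}{(z+a)^4},\qquad B_z(u)=e^{\eta(z)h(u)} .$$

Since $\eta(z)-z$ is bounded,
$$|B_z(u)|\le Ce^{h(u)\operatorname{Re}z}. \tag{3}$$

Let $U_s$ be the unitary operator on $L^2(\mathbb T)$ with $U_se^{iku}=e^{isk^2}e^{iku}$. For a probability measure $\mathsf m$ on $(0,1]$ and a family $P=(P_\tau)_{\tau>0}$ in $L^2(\mathbb T)$, define

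$$I_{\mathsf m}(P)=\int\!\!\int_0^\infty\big(\|U_{q/(2\tau)}P_\tau\|_1-1\big)\frac{d\tau}{\tau^2}\,d\mathsf m(q).$$

The integral converges absolutely if $\int_0^\infty\|P_\tau-1\|_2\tau^{-2}d\tau<\infty$, and

$$|I_{\mathsf m}(P)-I_{\mathsf m}(P')|\le\int_0^\infty\|P_\tau-P'_\tau\|_2\frac{d\tau}{\tau^2}. \tag{4}$$

**Lemma 1.** *For every $\mathsf m$ and all sufficiently small $a$, we have $I_{\mathsf m}((B_{i\tau})_\tau)<-\pi\delta/2$.*

*Proof.* Write $\eta(z)-z=a\eta_1(z/a)$. The rational function $\eta_1$ is bounded in the right half-plane. It satisfies $\eta_1(0)=0$, $\eta_1'(0)=-1$ and $\operatorname{Re}\eta_1(i\tau)=O(\min(\tau^2,1))$. Divide the Poisson formula for $\eta_1(x)$ by $x$ and let $x\downarrow0$. After scaling, $r(\tau)=\operatorname{Re}\eta(i\tau)$ satisfies
$$\int_0^\infty r\,\frac{d\tau}{\tau^2}=-\frac\pi2,\qquad\int_0^\infty r^2\frac{d\tau}{\tau^2}=O(a).$$
Since $\|B_{i\tau}\|_2=1+\delta r+O(r^2)$, we obtain
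$$I_{\mathsf m}=-\frac{\pi\delta}2+O(a)-\iint\big(\|B_{i\tau}\|_2-\|U_{q/(2\tau)}B_{i\tau}\|_1\big)\frac{d\tau}{\tau^2}d\mathsf m(q).$$

The last integrand is non-negative. As $a\to0$ it tends to $1-\|U_{q/(2\tau)}e^{i\tau h}\|_1$. By Fatou's lemma it suffices to show that this limit is positive for each $q$ and all large $\tau$. Equivalently, $|U_{q/(2\tau)}e^{i\tau h}|$ must not be constant.

Comparing Fourier series shows that $|U_sP|^2$ and $P(u+s)\overline{P(u-s)}$ have the same coefficient of $e^{iu}$. (This identity is familiar in Fresnel diffraction [7].) For $P=e^{i\tau h}$ and $s=q/(2\tau)$, the coefficient is $-J_1(2\delta\tau\sin s)$. As $\tau\to\infty$ it tends to $-J_1(\delta q)\ne0$. ∎

In both constructions below, the value $-\pi\delta/2$ exactly pays for the volume added by the corrugation. The gain is the strict inequality.

## 4 Construction in a fixed dimension

**Proposition 2.** *Let $n\ge2$ and $D_\ell=\{\xi:|\xi|^2\le1+2\ell^{-2}h(\ell\xi_1)\}$. For all large $\ell$ there is a density $f$ with $\hat f$ supported in $D_\ell$ and $V(f)|D_\ell|^{2/n}<8b_n$.*

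*Proof.* The body $D_\ell$ is symmetric and contains the unit ball. It is smooth and convex because $|h''|<1$.

Write $x=\rho\omega$ with $|\omega|=1$, and put $\tau=\rho/\ell^2$. As $n\ge2$, the coordinate $\omega_1$ of a uniform point of the sphere has an absolutely continuous law. By the Riemann–Lebesgue lemma, $\ell\omega_1\bmod2\pi$ becomes uniform and independent of $\omega$ as $\ell\to\infty$. The radial function of $D_\ell$ is $1+\ell^{-2}h(\ell\omega_1)+O(\ell^{-3})$, so

$$|D_\ell|^{2/n}=\kappa_n^{2/n}\big(1+2\delta\ell^{-2}+o(\ell^{-2})\big). \tag{5}$$

Let $\lambda=4j_n^2$. Yudin's density for the unit ball [4, 12] is
$$f_0(x)=\frac{2\lambda}{n\kappa_n}\,\frac{J_{n/2-1}(\rho/2)^2}{\rho^{n-2}(\rho^2-\lambda)^2}.$$
It has $V(f_0)=\lambda$, and $\hat f_0$ is supported in the unit ball. With $C_0=4\lambda/(\pi n\kappa_n)$ and $\chi=\rho-(n-1)\pi/2$,

$$f_0(x)=C_0\rho^{-n-3}\big(1+\cos\chi+O(1/\rho)\big). \tag{6}$$

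*Step 1: the boundary profile.* Let $\mathsf m$ be the law of $1-\omega_1^2$, choose $a$ by Lemma 1, and put $d=(n+7)/2$. We claim that there is a real $\Psi\in C_c^\infty(\mathbb T\times\mathbb R)$, even in $u$ and supported in $\{y\le h(u)\}$, such that
$$P_\tau(u):=1+(i\tau)^d\int\Psi(u,y)e^{i\tau y}dy$$
satisfies
$$I_{\mathsf m}(P)=-\frac\pi2(\delta+\gamma)\quad\text{for some }\gamma>0. \tag{7}$$

Consider $z^{-d}(B_z(u)-1)\exp(-\epsilon z^{1/2}-\epsilon z^{-1/2})$. On the imaginary axis it is a Schwartz function, and so are its derivatives in $u$. By (3) and the Paley–Wiener theorem it equals $\int\Psi(u,y)e^{zy}dy$, for a real Schwartz function $\Psi$ with the required parity and support in $\{y\le h(u)\}$.

As $\epsilon\to0$, the corresponding $P$ tends to $(B_{i\tau})$ in the norm on the right of (4), by dominated convergence. Cutting $\Psi$ off smoothly at large negative $y$ changes $P$ arbitrarily little in that norm. This proves the claim.

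*Step 2: the perturbation.* Define a symmetric real Schwartz function $f_1$ by
$$\hat f_1(\xi)=\tfrac12C_0(2\pi)^{(n+1)/2}\,\ell^{-n-5}\,\Psi\big(\ell\xi_1,\ \ell^2(|\xi|^2-1)/2\big).$$
This transform is supported in $D_\ell$ and vanishes near $0$. Thus $\int f_1=\int|x|^2f_1=0$.

Expand $\Psi=\sum_k\Psi_k(y)e^{iku}$, with real $\Psi_k$, and put
$$F_k(x)=\int\Psi_k\big(\ell^2(|\xi|^2-1)/2\big)e^{ix\cdot\xi}d\xi.$$
The $k$-th term contributes a multiple of $F_k(x+k\ell e_1)$ to $f_1$. The Fourier transform of surface measure on the unit sphere is
$$2(2\pi/\rho)^{(n-1)/2}\big(\cos(\rho-(n-1)\pi/4)+O(1/\rho)\big).$$
Hence, for fixed $k$, uniformly in $\omega$ and in $\tau$ from a compact subset of $(0,\infty)$,
$$F_k(x)=2\ell^{-2}\Big(\frac{2\pi}\rho\Big)^{(n-1)/2}\Big(\operatorname{Re}\Big[e^{i(\rho-(n-1)\pi/4)}\!\int\Psi_k(y)e^{i\tau y}dy\Big]+o(1)\Big),$$
$$|x+k\ell e_1|=\rho+k\ell\omega_1+\frac{k^2(1-\omega_1^2)}{2\tau}+o(1).$$

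Moreover $|F_k(x)|\le C_k\ell^{-2}(1+|x|)^{-(n-1)/2}$ for all $x$, with $C_k$ rapidly decreasing. This dominates the terms with $|k|\ell\le\rho/2$. The remaining terms sum to less than any power of $1/\ell$. We may therefore sum the asymptotics over $k$. Together with (6) this gives, with the same uniformity,

$$f_0+f_1=C_0\rho^{-n-3}\big(1+\operatorname{Re}(e^{i\chi}W)+o(1)\big),\qquad W(x)=\big(U_{(1-\omega_1^2)/(2\tau)}P_\tau\big)(\ell\omega_1). \tag{8}$$

*Step 3: the remaining ranges of $\tau$.* For a function $e$ put
$$e^*(x)=\sup_{|y-x|\le1}|e(y)|,\qquad\|e\|_*=\int(1+|x|^2)e^*(x)\,dx.$$
The support of $\hat f_1$ has measure $O(\ell^{-2})$, and each derivative costs a factor $O(\ell^2)$. Plancherel's theorem gives
$$\|(1+|x|)^mf_1\|_2\le C_m\ell^{2m-n-6}.$$
The same holds for $f_1^*$, because $f_1$ is reproduced by convolution with a fixed Schwartz function. Apply the Cauchy–Schwarz inequality with $m=0$ for small $\tau$ and $m=n+3$ for large $\tau$. For $T>1$ this gives

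$$\limsup_{\ell\to\infty}\ell^2\,\|f_1\mathbf 1_{\{\tau\notin[1/T,T]\}}\|_*\le C/T, \tag{9}$$

with $C$ independent of $T$.

*Step 4: lowering the tail.* Take $\zeta\in C_c^\infty(0,\infty)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1/T,T]$. Put
$$E=C_0\rho^{-n-3}\zeta(\tau)(|W|-1).$$
By (8) and $f_0\ge0$,
$$f_0+f_1+E\ge-(1-\zeta)|f_1|-o(1)\,\zeta\rho^{-n-3}.$$
The function $E$ has Lipschitz constant $O(\ell^{-2n-7})$ and is supported in a ball of radius $O(\ell^2)$. Hence $\|E-\psi*E\|_*=O(\ell^{-3})$. By (9), the negative part $e$ of $f_0+f_1+\psi*E$ satisfies $\limsup\ell^2\|e\|_*\le C/T$.

With $C_1^{-1}=\int_{|y|\le1}\psi$ we have $C_1\psi*e^*\ge e$. Therefore
$$\tilde f=f_0+f_1+\psi*(E+C_1e^*)$$
is non-negative and symmetric, and its Fourier transform is supported in $D_\ell$.

We have $\int|E|=O(\ell^{-6})$ and $\int\tilde f=1+O(\ell^{-2})$. By the equidistribution of $\ell\omega_1$,
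$$\ell^2\int|x|^2E\ \longrightarrow\ \frac{4\lambda}\pi\iint\zeta(\tau)\big(\|U_{q/(2\tau)}P_\tau\|_1-1\big)\frac{d\tau}{\tau^2}d\mathsf m(q).$$
By (7), the right side tends to $-2\lambda(\delta+\gamma)$ as $T\to\infty$. The terms $f_0$ and $f_1$ contribute nothing to $\int(|x|^2-\lambda)\tilde f$. Choosing first $T$ and then $\ell$ large, we find that $f=\tilde f/\int\tilde f$ satisfies
$$V(f)\le\lambda\big(1-(2\delta+\gamma)\ell^{-2}\big).$$
Together with (5), this proves the proposition. ∎

## 5 Construction in high dimension

Proposition 2 gives no control of the gain as $n$ grows. To obtain such control we corrugate all coordinates at once. The result is no longer a small perturbation of $f_0$, so non-negativity needs a different argument.

**Proposition 3.** *There are $\varepsilon_1>0$, $s>0$ and a smooth, even, uniformly convex function $w$ with the following property. For all large $n$, the body $D=\{\xi:\sum_iw(\xi_i)\le ns\}$ supports the Fourier transform of a density $f$ with*
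$$V(f)|D|^{2/n}\le(1-\varepsilon_1)\,2\pi e\,n .$$

### 5.1 Choice of parameters

Choose $a$ by Lemma 1, with $\mathsf m$ the point mass at $1$. The function $\|U_{1/(2\tau)}B_{i\tau}\|_1-1$ is bounded and continuous for $\tau>0$, and is $O(\tau^5)$ at $0$. So it has a strict majorant on $\tau>0$ that is a smooth even function $L$, with $L=\tau^2$ near $0$, $L=\log(1+\tau^2)$ near infinity, and
$$\frac1\pi\int_{\mathbb R}L(\tau)\frac{d\tau}{\tau^2}=-\delta-\gamma\quad\text{for some }\gamma>0 .$$
Indeed, prescribing $L$ in this way on small neighbourhoods of $0$ and $\infty$ costs arbitrarily little in the integral.

For $\operatorname{Re}z>0$ put
$$\theta(z)=\frac1\pi\int_{\mathbb R}\frac{zL(\tau)}{z^2+\tau^2}d\tau.$$
This function is continuous up to the imaginary axis, where $\operatorname{Re}\theta(i\tau)=L(\tau)$, and $\operatorname{Re}\theta$ is bounded below. Schwarz reflection applied to $\theta(z)+z^2$ shows that $\theta$ is analytic near $0$. We have $\theta(0)=0$ and $\theta'(0)=-\delta-\gamma$.

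Let $T=e^{10}$. For a large parameter $\ell$, set
$$A=\ell^2,\qquad\epsilon=\frac\gamma{2A},\qquad s=\frac12-\frac{\delta+\gamma/2}A,\qquad w(\xi)=\frac{\xi^2}2-\frac{h(\ell\xi)}A,$$
$$\Theta(v)=(\tfrac12+\epsilon)(v-1-\log v)+\varrho(v),\qquad\varrho(v)=\theta'(0)\frac{v-1}A-\theta\Big(\frac{v-1}A\Big).$$
Then $\varrho(1)=\varrho'(1)=0$, and $\varrho''=O(A^{-2})$ on the rectangle
$$Q=\{\tfrac12\le\operatorname{Re}v\le3,\ |\operatorname{Im}v|\le T\}.$$

We first take $\ell$ large and fix it, and then let $n\to\infty$. In this section, constants $c,C$ may depend on $\ell$ but not on $n$. Constants in $O(A^{-k})$ depend on neither.

Since $|D|\le(e^s\int e^{-w})^n$ and $\int e^{-w}=\sqrt{2\pi}\,(1+\delta/A+O(A^{-2}))$,

$$|D|^{2/n}\le2\pi e\,\big(1-\gamma/A+O(A^{-2})\big). \tag{10}$$

### 5.2 A signed function with spectrum in $D$

With $v=1+it$, define a real symmetric function $F$ by

$$\hat F(\xi)=\int_{\mathbb R}e^{n\Theta(v)}\prod_{i=1}^n\Big(e^{-v\xi_i^2/2}B_{v/A}(\ell\xi_i)\Big)dt. \tag{11}$$

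The integrand is analytic for $\operatorname{Re}v>1$. By (3) it is bounded there by
$$C^n|v|^{-n/2}\exp\Big(\operatorname{Re}v\,\big(ns-\textstyle\sum_iw(\xi_i)\big)\Big).$$
Closing the contour to the right shows that $\hat F=0$ outside $D$.

Let $G_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$, and let $p_k$ be the Fourier coefficients of $B_{v/A}$. Then
$$F=\int e^{n\Theta(v)}g_t^{\otimes n}dt,\qquad g_t(x)=\sum_kp_kG_v(x+k\ell).$$
On the line $v=1+it$,

$$|G_v|=|v|^{1/2}G_{1+t^2},\qquad|e^{\Theta(v)}|=|v|^{-1/2-\epsilon}e^{-L(t/A)}. \tag{12}$$

**Lemma 2.** *If $\ell$ is large, then for $|t|\ge T$ there are even positive measures $\nu_t$, measurable in $t$, with*
$$|g_t|\le G_T*\nu_t,\qquad\nu_t(\mathbb R)\le|v|^{1/2}e^{L(t/A)},\qquad\int x^2d\nu_t\le C|v|^4 .$$

*Proof.* By conjugation we may take $t>0$. Put $\tau=t/A$. By (12), one possible majorant is
$$\nu_t=|v|^{1/2}\sum_k|p_k|G_{1+t^2-T}(\cdot+k\ell).$$
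Uniformly in $\ell$ we have
$$\sum|p_k|\le e^{2|\eta(v/A)|}=e^{O(\tau^5)},\qquad\sum|p_k|\le\|B_{v/A}\|_2+2\|\partial_uB_{v/A}\|_2=O(1+\tau).$$
Similarly $\sum k^2|p_k|=O((1+\tau)^3)$. This choice therefore works for $\tau$ outside an interval $[\tau_0,\tau_1]\subset(0,\infty)$ that does not depend on $\ell$.

For $\tau\in[\tau_0,\tau_1]$ we use a different choice. Every absolutely continuous $M\ge0$ satisfies
$$M\le G_T*(M+2\sqrt T|M'|).$$
Indeed, $M-G_T*M$ is at most the convolution of $|M'|$ with the function $y\mapsto\int_{|y|}^\infty G_T$, which is at most $2\sqrt TG_T$. Take $M=|g_t|$ and $\nu_t=(M+2\sqrt T|M'|)dx$. Its second moment is bounded on this compact range of $t$.

To estimate $M'$, multiply $g_t$ by the unimodular function $|G_v|/G_v$. The $k$-th term then has logarithmic derivative $(-(x+k\ell)+ik\ell t)/(1+t^2)$. Hence
$$|v|^{-1/2}\|M'\|_1\le\sum_k|p_k|\frac{1+|k|\ell}{|v|}=O(1/\ell).$$

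To estimate $M$, substitute $x=|v|y$:
$$|v|^{-1/2}\|M\|_1=\int G_1(y)\Big|\sum_kp_k\exp\Big(-\frac{k\ell|v|y+k^2\ell^2/2}{v}\Big)\Big|dy .$$
The terms with $|k|>k_0$ contribute at most $\sum_{|k|>k_0}|p_k|$. For fixed $k$, the exponent equals
$$ik\ell y\,\frac t{|v|}+\frac{ik^2}{2\tau}+O\Big(\frac{1+|y|}\ell\Big).$$
The phase $\ell yt/|v|$ equidistributes modulo $2\pi$, and $B_{v/A}\to B_{i\tau}$ in $C^\infty(\mathbb T)$. So the integral tends to $\|U_{1/(2\tau)}B_{i\tau}\|_1$, uniformly on $[\tau_0,\tau_1]$. This limit is less than $1+L(\tau)\le e^{L(\tau)}$. ∎

Call a sequence of symmetric positive measures $\nu$ on $\mathbb R^n$ *negligible* if $\int(1+|x|^2)d\nu$ decays exponentially in $n$. By Lemma 2 and (12), the part $F_{\rm far}$ of $F$ coming from $|t|>T$ satisfies

$$|F_{\rm far}|\le G_T^{\otimes n}*\nu_{\rm far},\qquad\nu_{\rm far}=\int_{|t|>T}|e^{n\Theta}|\,\nu_t^{\otimes n}dt. \tag{13}$$

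This measure is negligible, since $\int(1+|x|^2)d\nu_{\rm far}\le Cn\int_{|t|>T}|v|^{4-\epsilon n}dt$.

### 5.3 The central part of the contour

Write $\sum_ih(\ell\xi_i)=2\delta n\,\hat\mu(\xi)$, where $\mu$ is a symmetric probability measure on $\{0,\pm\ell e_1,\dots,\pm\ell e_n\}$. Expanding the exponential in (11) gives
$$F-F_{\rm far}=\sum_{m\ge0}R_m*\mu^{*m},\qquad R_m(x)=\frac{(2\delta n)^m}{m!}\int_{-T}^T\eta(v/A)^me^{n\Theta(v)}G_v^{\otimes n}(x)\,dt .$$
Each $R_m$ is real and radial. Put
$$y=\frac{|x|^2}n,\qquad y_1=1+\frac{\epsilon^2}4,\qquad\beta=2\delta\max_{v\in Q}|\eta(v/A)|=O(A^{-5}),\qquad a_m=\frac{(\beta n)^m}{m!}.$$

**Lemma 3.** *Let $\ell$ be large, and let $n$ be large in terms of $\ell$. On $\{y\le y_1\}$:*

1. *$R_m>0$ for $m\le A^{-4}n$;*
2. *$|R_m|\le Ca_mR_0$ for all $m$;*
3. *$R_0\ge G_T^{\otimes n}$, and $R_0\ge cn^{-1/2}(2\pi e)^{-n/2}$ if $y\le1$.*

*Proof.* Let $m\le A^{-4}n$. Up to a positive constant, the integrand of $R_m$ is $e^{nH(v)}$, where
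$$H(v)=(\tfrac12+\epsilon)(v-1)-(1+\epsilon)\log v-\frac y{2v}+\varrho_m(v),\qquad\varrho_m=\varrho+\frac mn\log\frac{\eta(v/A)}{\eta(1/A)} .$$
For $m=0$ the constant is $(2\pi)^{-n/2}$. On $Q$ we have $\varrho_m''=O(A^{-2})$ and $\varrho_m'=O(A^{-2}|v-1|+A^{-4})$. Further,
$$H'(v)=\frac{y-Y(v)}{2v^2},\qquad Y(v)=2(1+\epsilon)v-(1+2\epsilon)v^2-2v^2\varrho_m'(v).$$

Recall that $\epsilon$ is a fixed multiple of $1/A$. For large $A$, we get $Y'\le-\epsilon$ on $[1-\epsilon/4,3]$, together with $Y(3)<0$ and
$$Y(1-\epsilon/4)=1+\tfrac7{16}\epsilon^2+O(A^{-3})>y_1.$$
So $H$ has a unique critical point $v_*$ in this interval, and $H''(v_*)\ge c$.

For $|t|\le T$ put $r=t^2/v_*^2$. Using $y/v_*\le1+\epsilon/2$ and $r/(1+r)\le\log(1+r)$, we obtain
$$\begin{aligned}\operatorname{Re}H(v_*+it)-H(v_*)&=\frac y{2v_*}\frac r{1+r}-\frac{1+\epsilon}2\log(1+r)+O(A^{-2})t^2\\&\le-\frac\epsilon4\log(1+r)+O(A^{-2})t^2\le-ct^2.\end{aligned}$$
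Also $H(v_*)\ge-4$, while $\operatorname{Re}H\le2-\log T=-8$ on the horizontal sides of $Q$.

Move the contour to $\operatorname{Re}v=v_*$, keeping its endpoints. Laplace's method gives, uniformly in $y$ and $m/n$,
$$\int_{-T}^Te^{nH(1+it)}dt=(1+o(1))\sqrt{\frac{2\pi}{nH''(v_*)}}\;e^{nH(v_*)} .$$
This proves part 1. For part 2, use the contour belonging to $m=0$ for every $m$, and take absolute values.

For part 3, note that $G_T^{\otimes n}\le(2\pi)^{-n/2}e^{-5n}$ and $H(v_*)\ge-4$. Finally, for $m=0$ the critical value $H(v_*)$ has derivative $-1/(2v_*)$ in $y$. It equals $-1/2$ at $y=1$, where $v_*=1$, so it is at least $-1/2$ for $y\le1$. ∎

### 5.4 Restoring non-negativity

*Proof of Proposition 3.* Put
$$F_0=R_0\mathbf 1_{\{y\le y_1\}},\qquad F_1=\sum_{m\le A^{-4}n}(R_m\mathbf 1_{\{y\le y_1\}})*\mu^{*m}.$$
By Lemma 3, $F_1\ge F_0\ge0$. We claim that

$$|F-F_1|\le F_0*\nu\quad\text{for a negligible }\nu. \tag{14}$$

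Let $Z(x)=(2\pi e)^{-n/2}y^{-(n+3)/2}$ and $\nu_0=Z\mathbf 1_{\{|x|\ge1\}}dx$. The ball of radius $\sqrt n$ has volume $\asymp n^{-1/2}(2\pi e)^{n/2}$. Consequently $\int(1+|x|^2)d\nu_0$ grows only polynomially in $n$.

The function $Z$ is subharmonic away from $0$, and $y>y_1$ implies $|x|>\sqrt n+1$ for large $n$. The mean value inequality and part 3 of Lemma 3 give

$$F_0*\nu_0\ge\frac cn\,Z\qquad\text{on }\{y>y_1\}. \tag{15}$$

Put $\Lambda(r)=r-1-\log r$. For $1\le b\le1+T^2$ and $n\geq4$,

$$G_b^{\otimes n}=Z\,y^{3/2}e^{-n\Lambda(y/b)/2}\le CZ\,e^{-n\Lambda(y/b)/4}. \tag{16}$$

The difference $F-F_1$ has three parts, which we bound in turn.

*The far part.* By Lemma 3, (15) and (16), we have $G_T^{\otimes n}\le F_0+CnF_0*\nu_0$. So (13) is a bound of the form (14).

*The terms with $y\le y_1$ and $m>A^{-4}n$.* By Lemma 3 their sum is bounded by
$$CF_0*\sum_{m>A^{-4}n}a_m\mu^{*m}.$$
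The second moment of $\mu^{*m}$ is at most $mA$, and
$$\sum_{m>A^{-4}n}(1+m)a_m\le e^{-A^{-4}n}\sum_me^{2m}a_m=e^{(e^2\beta-A^{-4})n}.$$
Since $\beta=O(A^{-5})$, the measure is negligible.

*The terms with $y>y_1$.* For $|t|\le T$ we have $L(t/A)\ge0$. So (12) gives $|e^{n\Theta}G_v^{\otimes n}|\le b^{-\epsilon n/2}G_b^{\otimes n}$ with $b=1+t^2$. Either $b\ge1+\epsilon^2/8$ or $y/b\ge1+\epsilon^2/9$. In both cases (16) yields
$$|R_m|\le Ca_me^{-c_*\epsilon^4n}Z\qquad\text{on }\{y>y_1\},$$
with an absolute constant $c_*>0$. By (15), the sum of these terms is bounded by
$$Cne^{-c_*\epsilon^4n}F_0*\nu_0*\sum_ma_m\mu^{*m}.$$
This measure is negligible too, since $\sum_m(1+m)a_m=(1+\beta n)e^{\beta n}$ and $\beta<c_*\epsilon^4$ for large $A$. This proves (14).

Now define
$$\tilde f=F*\sum_{k\ge0}\nu^{*k}.$$
Its Fourier transform $\hat F/(1-\hat\nu)$ is supported in $D$. Since $|F-F_1|\le F_1*\nu$, the series telescopes to give
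$$0\le F_1\le\tilde f\le F_1+2F_1*\sum_{k\ge1}\nu^{*k}.$$
Each summand of $F_1$ has second moment at most $ny_1+mA$ times its mass. Thus $f=\tilde f/\int\tilde f$ is a density with
$$V(f)\le n(y_1+A^{-3})+o(1)=n\big(1+O(A^{-2})\big).$$
Together with (10), this proves the proposition with $\varepsilon_1=\gamma/(2A)$. ∎

*Proof of Theorem 1.* Proposition 1 gives the limit and the lower bound. As $8b_n\sim2\pi en$, Proposition 3 gives the first inequality in (2), with $\varepsilon_1/2$ in place of $\varepsilon_0$, for all but finitely many $n$. Proposition 2 covers the remaining $n\ge2$, after decreasing $\varepsilon_0$. The second inequality in (2) is the Faber–Krahn inequality. The kernels are obtained from $g_\alpha=\hat f(\alpha/R)$, as in Proposition 1. ∎

## 6 Comparison to known kernels

The next statement follows from known inequalities. It explains why the usual constructions cannot pass $b_n$.

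**Proposition 4.** *Fix $n$ and let $N\to\infty$. A kernel satisfies $\sigma^2\ge(b_n-o(1))N^{-2/n}$ in each of the following cases:*

1. *its index set is $\{\alpha\in\mathbb N^n:|\alpha|_2\le R\}$ and has $N$ elements;*
2. *$p=\sum_j|q_j|^2$, where each trigonometric polynomial $q_j$ has at most $N$ terms.*

*Proof.* We may assume $\sigma^2=O(N^{-2/n})$.

In case 1, the compactness argument of Proposition 1, at scale $R$, gives a density $f$ with $V(f)\le\liminf2R^2\sigma^2$ and $\hat f=0$ outside the unit ball. Every such density has $V(f)\ge4j_n^2$ [4]. Since $N\sim2^{-n}\kappa_nR^n$, the claim follows.

In case 2, $\sigma^2$ is a weighted average over the squares. Take the best square, and let $u$ be the vector of moduli of the coefficients of $q_j$, scaled so that $\|u\|_2=1$. Then
$$\mathcal E(u):=\sum_{k,i}(u_{k+e_i}-u_k)^2\le2\sigma^2.$$
Let $\tilde u$ be the multilinear interpolant of $(u-\epsilon N^{-1/2})_+$. It satisfies
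$$\int|\nabla\tilde u|^2\le\mathcal E(u),\qquad\int\tilde u^2\ge(1-\epsilon)^2-\mathcal E(u)/6.$$

If $\tilde u$ does not vanish identically on the cube $k+[0,1]^n$, then either $u_k\ne0$, or $u$ changes by at least $\epsilon N^{-1/2}/n$ along an edge of the cube. There are at most $N+O(N\sigma^2/\epsilon^2)=N+o(N)$ such cubes. The Faber–Krahn inequality
$$\int|\nabla\tilde u|^2\ge j_n^2\big(\kappa_n/|\operatorname{supp}\tilde u|\big)^{2/n}\int\tilde u^2$$
gives the claim as $\epsilon\to0$. ∎

Case 2 applies, with $N\sim|\mathcal A|$, to products of univariate kernels of equal degree and to Yudin's kernels for symmetric convex bodies. It also applies to the main SDP of [9], whose matrix variable has order $|\mathcal A|=\binom{n+r}r$. Theorem 1 improves on all of these by an exponential factor.

Kirschner and de Klerk also experiment with a matrix variable of higher degree than the kernel [9, Section 6.1]. Our kernels can be found that way. After mixing in an arbitrarily small constant, $p$ is strictly positive and hence a sum of squares [8, Theorem 3.5]. Proposition 4 shows that the larger matrix is unavoidable: its order must be at least $((1-\varepsilon_0)^{-n/2}-o(1))|\mathcal A|$.

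## 7 Concluding remarks

For $n\ge2$, a spherical index set is not the most economical one for non-negative kernels, and the best possible saving is exponential in $n$. The improvement needs only convex bodies, so the index sets are downward closed.

We have not computed $\varepsilon_0$. The value given by the proof is small, and we claim no practical gain in low dimension. The value of $c_n$, and the behaviour of $c_n/b_n$ between $1/4-o(1)$ and $1-\varepsilon_0$, remain open. The corrugation uses only the curvature of the boundary, which suggests that optimal spectra have no smooth curved boundary piece. We have not proved this.

## References

1. W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* 102 (1975), 159–182.
2. E. E. Berdysheva, M. D. Ramabulana and Sz. Gy. Révész, On the generalised triangle function, convolution roots, and Turán's problem, arXiv:2612.47422.
3. H. Bohman, Approximate Fourier analysis of distribution functions, *Ark. Mat.* 4 (1960), 99–157.
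4. W. Ehm, T. Gneiting and D. Richards, Convolution roots of radial positive definite functions with compact support, *Trans. Amer. Math. Soc.* 356 (2004), 4655–4685.
5. D. V. Gorbachev and V. I. Ivanov, Bohman extremal problem for the Dunkl transform, *Proc. Steklov Inst. Math.* 297, Suppl. 1 (2017).
6. S. Gribling, E. de Klerk and J. C. Vera, Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies, arXiv:2605.31496.
7. J.-P. Guigay, Fourier transform analysis of Fresnel diffraction patterns and in-line holograms, *Optik* 49 (1977), 121–125.
8. B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*, Springer, 2007.
9. F. Kirschner and E. de Klerk, Construction of multivariate polynomial approximation kernels via semidefinite programming, arXiv:2203.05892.
10. M. N. Kolountzakis and Sz. Gy. Révész, On pointwise estimates of positive definite functions with given support, arXiv:math/0302193.
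11. L. N. Trefethen, Multivariate polynomial approximation in the hypercube, *Proc. Amer. Math. Soc.* 145 (2017), 4837–4844.
12. V. A. Yudin, The multidimensional Jackson theorem, *Math. Notes* 20 (1976), 801–804.
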